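# Network Inference using Directed Information: A Sharp Dimension Threshold for Deterministic Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $m$ real variables that evolve by a noiseless analytic differential equation, and whose network of interactions is to be inferred from stationary observations. For linear Gaussian systems and for finite alphabets, restricted directed information (RDI) is known to recover the network when the stationary law is suitably non-degenerate. Whether this happens on a strange attractor was left open, even for the Lorenz system. We show that the answer is governed by the dimension $d$ of the stationary law. Under a rank condition of Kalman type, the RDI of every edge at resolution $\varepsilon$ equals $(\max\{d-m+1,0\}+o(1))\log(1/\varepsilon)$. Hence RDI recovers the graph whenever $d>m-1$, even if the law is singular. The threshold is sharp for every $m\ge3$. The rank condition cannot be dropped, but above the threshold it holds for almost every polynomial system on a strongly connected graph. In particular, we prove that RDI recovers the graph of the Lorenz equations under their Sinai–Ruelle–Bowen measure.**

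## I. Introduction

Deciding which of several time series drive which others is a basic problem in the study of networks. Granger causality [1] addresses it for linear models, and directed information addresses it for non-linear models with non-degenerate noise [2]. Rahimzamani and Kannan [3] observed that directed information can lose all its power when the noise vanishes, since the past of one variable may then determine the whole state. They proposed to condition on a single time step, and called the resulting quantity restricted directed information (RDI).

Their main theorems cover linear Gaussian systems and deterministic systems over finite alphabets. In the non-linear case [3, Theorem IV.1], RDI returns the correct graph provided that, for each edge $(i,j)$, the next value of node $j$ is not almost surely a function of the nodes other than $i$. This hypothesis, called Property B, concerns the stationary law, which is rarely known explicitly. The difficulty appears already in their motivating example, the Lorenz system [4]:

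$$\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z. \tag{1}$$

Its Sinai–Ruelle–Bowen (SRB) measure is singular, so one coordinate could conceivably be a measurable function of the other two. The simulations in [3, Section V] suggest otherwise, and a proof is left there as an open problem.

Other work does not settle this point. Schreiber [5] noted that transfer entropy diverges under deterministic coupling, and Bian and Bollt [6] proved that it is infinite under continuity assumptions on the relevant conditional laws. For a singular stationary law, such continuity is what has to be established. Surasinghe and Bollt [7] proposed measuring causal influence through fractal dimensions. Shumaylov et al. [8] proved that a transitive attractor of Hausdorff dimension above $m-1$ determines its vector field among analytic vector fields. RDI, however, vanishes as soon as some *measurable* model omits the edge, and dimension alone does not prevent this. Theorem IV.3(b) below gives a system with $d=m$ on which RDI misses an edge.

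The question we study is which properties of the equations and of the stationary law force RDI to succeed. Our main result, Theorem III.1, answers it for analytic flows with any number $m\ge3$ of nodes. If $d>m-1$ and one explicit determinant per node is not identically zero, then Property B holds and RDI recovers the graph. The theorem also gives the exact growth rate of RDI with the resolution, on both sides of the threshold. We then show that the determinant condition is generic (Theorem IV.2), prove that the threshold cannot be lowered (Theorem IV.3), and solve the Lorenz problem (Theorem V.1).

The proof treats time along the flow as the parameter of a family of projections. This idea is due to Ledrappier and Lindenstrauss [9], who used it for geodesic flows on surfaces. For $m>3$ one parameter is too few for their transversality argument, and one meets a non-linear form of the restricted projection problem [10], [11], [12]. We use the Sobolev estimates for linear projections of Pramanik and Seeger [13] and of Ko, Lee and Oh [14]. We transfer them by linearizing between two scales, in the spirit of [15] and [16]. Summing differences of Gaussian smoothings in $L^1$, and passing from tail bounds for densities to conditional laws, are devices used for self-similar measures by Jin and Sahlsten [17], the second following Rapaport [18].

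## II. Assumptions, Definitions and Notations

Let $m\ge3$ and let $f:\mathbb R^m\to\mathbb R^m$ be real analytic. We write $\phi_t$ for the flow of $\dot x=f(x)$. A *stationary law* is a compactly supported probability measure $\mu$ invariant under the flow. It need not be ergodic. The state $X$ has law $\mu$, and $X_{-i}$ denotes $X$ with its $i$th coordinate removed.

The observed next state is $g(X)$, where $g:\mathbb R^m\to\mathbb R^m$ is analytic. Theorem III.1 holds for every such $g$, and two choices are of particular interest. The *sampled flow* $g=\phi_\tau$, when it is globally defined, gives a stationary discrete-time system in the sense of [3]. The *Euler step* $g(x)=x+\tau f(x)$, with $\tau>0$, amounts to observing the velocity of the stationary flow.

**Causality graph:**

For $i\ne j$, the graph $G_C$ contains the edge $(i,j)$ if $\partial g_j/\partial x_i$ is not identically zero. For the Euler step, this is the graph of the differential equation.

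**Restricted directed information:**

Following [3], for $i\neq j$ we put

$$RDI(i\to j)=I\big(X_i;\,g_j(X)\mid X_{-i}\big),$$

and $G_{RDI}$ consists of the pairs for which this is positive. For $\varepsilon=2^{-n}$, let $[Z]_\varepsilon$ be the dyadic cube of side $\varepsilon$ containing $Z$. The RDI at resolution $\varepsilon$ is

$$RDI_\varepsilon(i\to j)=I\big(X_i;[g_j(X)]_\varepsilon\mid X_{-i}\big)=H\big([g_j(X)]_\varepsilon\mid X_{-i}\big). \tag{2}$$

It increases to $RDI(i\to j)$ as $\varepsilon\downarrow0$. It is zero when $(i,j)$ is not an edge, so $G_{RDI}\subset G_C$ always holds. Property B is the statement that the RDI of every edge is positive.

**Dimension:**

Let $d_-$ be the essential infimum of the lower limit, and $d_+$ the essential supremum of the upper limit, of

$$\frac{\log\mu(B(x,r))}{\log r}\qquad(r\to0).$$

Then $d_-\le d_+\le m$. We say that $\mu$ *has dimension $d$* if $d_-=d_+=d$. We use the following standard facts; see [19], [20] for the first two.

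- **(F1)** A law satisfies $d_-\ge\alpha$ if and only if it vanishes on all Borel sets of Hausdorff dimension below $\alpha$. The same is true with dyadic cubes in place of balls.
- **(F2)** If a bounded random vector $Z$ has a law of dimension $d$, then $H([Z]_\varepsilon)/\log(1/\varepsilon)\to d$.
- **(F3)** The zero set of a non-zero analytic function on $\mathbb R^m$ has Hausdorff dimension at most $m-1$.

For a finite measure $\omega$, we write $\|\omega\|$ for its mass, $L\omega$ for its image under a map $L$, and $\omega^*(s)=\sup_y\omega(B(y,s))$. The constants $C,c>0$ may change from line to line and never depend on the scales.

Section III states and proves the main theorem. Section IV examines its hypotheses through linear and randomly generated systems. Section V treats the Lorenz system.

## III. Non-linear Systems

For a node $i$, define the vector fields

$$b_0=e_i,\qquad b_{n+1}=[f,b_n]=(Db_n)f-(Df)b_n,$$

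and the analytic function

$$\Delta_i=\det[\,f\,|\,b_0\,|\,b_1\,|\cdots|\,b_{m-2}\,]. \tag{3}$$

If $f(x)=Ax$, then $b_n=(-A)^ne_i$. Thus (3) is a non-linear relative of Kalman's controllability determinant.

**Definition III.1.** *The system satisfies* Property C *if $\Delta_i\ne0$ holds $\mu$-almost everywhere for every node $i$ with an outgoing edge.*

When $d_->m-1$, facts (F1) and (F3) show that Property C only asks that these $\Delta_i$ are not identically zero. It can then be checked by evaluating each determinant at one suitable point.

**Theorem III.1.** *Suppose that Property C holds.*

(a) *If $2d_--d_+>m-1$, then $G_{RDI}=G_C$, and every edge $(i,j)$ satisfies*

$$\liminf_{\varepsilon\to0}\frac{RDI_\varepsilon(i\to j)}{\log(1/\varepsilon)}\ge d_--m+1>0 .$$

*This applies whenever $\mu$ has dimension $d>m-1$, and also whenever $d_->m-\frac12$.*

(b) *If $\mu$ has dimension $d$, then every edge $(i,j)$ satisfies*

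$$\lim_{\varepsilon\to0}\frac{RDI_\varepsilon(i\to j)}{\log(1/\varepsilon)}=\max\{d-m+1,\,0\}.$$

For $d\le m-1$, part (b) asserts that the growth rate is zero. It does not assert that RDI itself vanishes, although Theorem IV.3(a) shows that it can.

The proof occupies the rest of this section. We fix a node $i$ with $\Delta_i\ne0$ almost everywhere, and put $k=m-2$.

### A. Local coordinates

Write points of $\mathbb R^{k+1}$ as $y=(y',y'')\in\mathbb R^k\times\mathbb R$. Let $J$ be a compact interval. A family of linear maps $L_t:\mathbb R^{k+1}\to\mathbb R^k$, $t\in J$, is called *admissible* if

$$L_t=B_tP_t,\qquad P_t(y)=y'-y''\gamma(t),$$

where $B_t$ is invertible and continuous in $t$, and $\gamma$ is smooth near $J$ with

$$\det[\gamma'(t)|\cdots|\gamma^{(k)}(t)]\ne0 . \tag{4}$$

The first lemma shows that deleting the coordinate $i$ is locally a family of projections with admissible derivatives.

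**Lemma III.2.** *Suppose that $\Delta_i(x^0)\neq0$. After a reordering of the coordinates that puts $x_i$ last, $x^0$ has a neighborhood $\Psi(J\times\Omega)$ with the following properties. Here $\Omega\subset\mathbb R^{k+1}$ is an open ball and $\Psi$ is a diffeomorphism defined near $J\times\overline\Omega$.*

(i) *Deleting the last coordinate of $\Psi(t,y)$ gives $(t,\Pi_t(y))$, where $\Pi_t(y)\in\mathbb R^k$.*

(ii) *For each $y\in\Omega$, the family $D\Pi_t(y)$ is admissible.*

(iii) *There is a finite measure $\nu$ on $\Omega$ such that, on this neighborhood,*

$$\Psi(dt\otimes\nu)\le\mu\le2\,\Psi(dt\otimes\nu).$$

*The lower and upper local dimensions of $\nu$ lie in $[d_--1,d_+-1]$ almost everywhere.*

*Proof.* The vectors $f(x^0)$ and $e_i$ are independent. We may therefore order the coordinates so that $x_i$ is last and $f_1(x^0)\ne0$. Use $t=x_1$ as time, which replaces $f$ by $\tilde f=f/f_1$. Let $\Psi(t,y)=(t,\Phi_t(y))$ be the integral curve of $\tilde f$ through $(x_1^0,y)$, and let $\Pi_t$ consist of the first $k$ components of $\Phi_t$. This gives (i). We take the box $J\times\Omega$ small enough for the steps below.

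At $t=x_1^0$ the matrix $B_t=\partial\Pi_t/\partial y'$ is the identity, so it is invertible throughout the box. Thus $D\Pi_t(y)=B_tP_t$ with $\gamma=-B_t^{-1}\partial\Pi_t/\partial y''$. The kernel of this map is spanned by $(\gamma(t),1)$, and also by

$$v(t)=D\Phi_t(y)^{-1}e_{k+1}.$$

These two vectors differ by a smooth non-zero factor. Hence (4) is equivalent to the independence of $v,v',\dots,v^{(k)}$.

Put $\tilde b_0=e_i$ and $\tilde b_{n+1}=[\tilde f,\tilde b_n]$. By induction, $\tilde b_n-f_1^{-n}b_n$ is a combination of $f,b_0,\dots,b_{n-1}$ with smooth coefficients. So $\tilde b_0,\dots,\tilde b_k$ are independent wherever $\Delta_i\ne0$. Their first components vanish because $\tilde f_1=1$, and we regard them as vectors in $\mathbb R^{k+1}$. The variational equation for $D\Phi_t$ gives

$$v^{(n)}(t)=D\Phi_t(y)^{-1}\,\tilde b_n(\Psi(t,y)),$$

which proves (ii).

In the coordinates $(t,y)$, the field $f$ is $(f_1\circ\Psi)\,\partial_t$. Invariance of $\mu$ says that the measure $(f_1\circ\Psi)\cdot\Psi^{-1}\mu$ has zero distributional derivative in $t$. Therefore $|f_1\circ\Psi|\cdot\Psi^{-1}\mu=dt\otimes\nu_0$ for some measure $\nu_0$. On a small box, $M/2\le|f_1|\le M$ for some $M$, and we take $\nu=\nu_0/M$. Finally, at interior points and for small $r$, the measure $\mu(B(\Psi(t,y),r))$ lies between $cr\,\nu(B(y,cr))$ and $Cr\,\nu(B(y,Cr))$. This proves (iii). □

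### B. Linearization between two scales

From now on, $\|\cdot\|_p$ applied to a function of $(t,w)$ is the norm of $L^p(J\times\mathbb R^k)$. Convolutions of such functions are taken in $w$. We write $\eta_s$ for the Gaussian density on $\mathbb R^k$ with mean zero and covariance $s^2I$.

The next proposition is quoted without proof. For $k=2$ it is proved in [13] for $p$ close to $1$. For $k\ge3$ it is the main theorem of [14], which allows any $1<p<2k/(2k-1)$.

**Proposition III.3.** *For each $k\ge2$ there is $p\in(1,2)$ with the following property. Let $\gamma$ be a smooth curve satisfying (4) on a compact interval. Let $\psi,\chi\ge0$ be smooth and supported in the interior of that interval and in $(1,2)$, respectively. Then*

$$F\mapsto\psi(t)\int F(w+y''\gamma(t),y'')\,\chi(y'')\,dy''$$

*is bounded from $L^p(\mathbb R^{k+1})$ to the Sobolev space $L^p_{1-1/p}(\mathbb R^{k+1})$.*

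We fix this $p$, and take $p=2$ when $k=1$.

**Lemma III.4.** *For each admissible family $L$ there is $C_L<\infty$ such that, for every compactly supported finite measure $\omega$ on $\mathbb R^{k+1}$ and every $s>0$,*

$$\|(\eta_s-\eta_{2s})*L_t\omega\|_p^p\le C_L\,\|\omega\|\,\big(s^{-k}\omega^*(s)\big)^{p-1}. \tag{5}$$

*Proof.* The image of a density $F$ under $P_t$ has density $P_tF(w)=\int F(w+y''\gamma(t),y'')\,dy''$. We first show that, for Schwartz functions $F$ and $z\in\mathbb R^k$,

$$\|P_tF(\cdot-z)-P_tF\|_p\le C|z|^{1-1/p}\|F\|_{L^p}. \tag{6}$$

If $k=1$, the Fourier transform of $P_tF$ is $\hat F(\xi,-\xi\gamma(t))$. Then (6) follows from Plancherel's theorem, the bound $|e^{\mathrm i z\xi}-1|^2\le2|z||\xi|$, and the substitution $t\mapsto-\xi\gamma(t)$, whose Jacobian is at least $c|\xi|$.

If $k\ge2$, apply Proposition III.3 with $\psi=1$ on $J$ and $\chi=1$ on $[5/4,7/4]$. For $0<\alpha<1$, translation by $z$ changes a function of $L^p_\alpha$ by at most $C|z|^\alpha$ times its Sobolev norm, measured in $L^p$. This gives (6) when $F$ is supported in $5/4\le y''\le7/4$. Translating $F$ changes neither side of (6). Replacing $F(y)$ by $F(Ry)$ and $z$ by $z/R$ multiplies both sides by $R^{-1-k/p}$. Hence (6) holds with the same constant for all smooth compactly supported $F$, and for Schwartz $F$ by Fatou's lemma.

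Now let $F$ be the convolution of $\omega$ with the Gaussian of covariance $c_0^2s^2I$ on $\mathbb R^{k+1}$, where $c_0$ is a small constant. Then $\|F\|_{L^1}=\|\omega\|$ and $\|F\|_{L^\infty}\le Cs^{-k-1}\omega^*(s)$, so

$$\|F\|_{L^p}^p\le C\|\omega\|\big(s^{-k-1}\omega^*(s)\big)^{p-1}. \tag{7}$$

After the substitution $w\mapsto B_tw$, the function in (5) becomes $\kappa_t*P_tF$, up to a bounded Jacobian factor. Here $\kappa_t$ is the difference of the centered Gaussian densities with covariances

$$s^2\big((B_t^TB_t)^{-1}-c_0^2P_tP_t^T\big)\quad\text{and}\quad s^2\big(4(B_t^TB_t)^{-1}-c_0^2P_tP_t^T\big).$$

For small $c_0$, both are comparable to $s^2I$, uniformly in $t$. Thus $\int\kappa_t=0$ and $|\kappa_t|\le C\eta_{Cs}$, whence

$$|\kappa_t*P_tF(w)|\le C\int\eta_{Cs}(z)\,|P_tF(w-z)-P_tF(w)|\,dz .$$

By Minkowski's inequality and (6), the $L^p$ norm of this function is at most $Cs^{1-1/p}\|F\|_{L^p}$. Together with (7), this proves (5). □

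We return to a box from Lemma III.2, and fix exponents $a<d_--1$ and $\bar a>d_+-1$ with $a\ne k$. Call a compact set $K\subset\Omega$ *regular* if there is $M$ such that, for all $y\in K$,

$$M^{-1}r^{\bar a}\le\nu(B(y,r))\le Mr^a\qquad(0<r\le1),$$

and (5) holds for $L_t=D\Pi_t(y)$ with $C_L=M$.

By Fatou's lemma, the last requirement defines a relatively closed set of points $y$. The points meeting both requirements therefore form Borel sets, which increase with $M$ to a set of full $\nu$-measure. By inner regularity, there are regular sets with $\nu(\Omega\setminus K)$ arbitrarily small. In particular, we need no uniformity in $\gamma$ from Proposition III.3.

Fix a regular set $K$, on which constants may now depend. Let $\mathcal D(r)$ be the family of dyadic cubes of side $r$ that meet $K$. Put $\nu_K=\nu|_K$ and $\nu_Q=\nu|_{K\cap Q}$. For $r,s\le1$, regularity gives

$$\nu_K^*(s)\le Cs^a,\qquad|\mathcal D(r)|\le Cr^{-\bar a}. \tag{8}$$

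For $Q\in\mathcal D(r)$, choose $y_Q\in K\cap Q$ and define

$$\Pi_t^Q(y)=\Pi_t(y_Q)+D\Pi_t(y_Q)(y-y_Q),\qquad u_{Q,s}=\eta_s*\Pi_t^Q\nu_Q .$$

Taylor's theorem gives $|\Pi_t-\Pi_t^Q|\le Cr^2$ on $K\cap Q$.

**Lemma III.5.** *For dyadic $s\le r\le1$, with sums over $Q\in\mathcal D(r)$,*

$$\sum_Q\|\eta_s*\Pi_t\nu_Q-u_{Q,s}\|_1\le C\,r^2/s, \tag{9}$$

$$\sum_Q\|u_{Q,s}\|_p^p\le C\max\{r^{a-k},s^{a-k}\}^{p-1}, \tag{10}$$

$$\sum_Q\|(\eta_s-\eta_{2s})*\Pi_t\nu_Q\|_1\le C\Big(\frac{r^2}{s}+\frac sr+\big(s^{a-k}r^{k-\bar a}\big)^{1-1/p}\Big). \tag{11}$$

*Proof.* The bound $\|\eta_s(\cdot-z)-\eta_s\|_{L^1}\le C|z|/s$ gives (9), in fact for every $s>0$.

A translation of $w$ that depends on $t$ does not change our norms. So (5) and (8) give

$$\|u_{Q,s}-u_{Q,2s}\|_p\le C\|\nu_Q\|^{1/p}s^{(a-k)(1-1/p)}. \tag{12}$$

Also $\|u_{Q,r}\|_1\le C\|\nu_Q\|$ and $\|u_{Q,r}\|_\infty\le Cr^{a-k}$. Hence $\|u_{Q,r}\|_p$ is bounded by the right side of (12) with $s=r$. Write $u_{Q,s}$ as $u_{Q,r}$ plus the differences at the dyadic scales between $s$ and $r$. Since $a\ne k$, the resulting geometric series is bounded by a constant times its largest term. Taking $p$th powers and summing over $Q$ proves (10).

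For (11), by (9) at the scales $s$ and $2s$ it suffices to bound $\sum_Q\|u_{Q,s}-u_{Q,2s}\|_1$. The measure $\Pi_t^Q\nu_Q$ is supported within distance $C_1r$ of $\Pi_t(y_Q)$. Outside the region $|w-\Pi_t(y_Q)|\le(C_1+1)r$, Markov's inequality bounds the integrals of $u_{Q,s}$ and $u_{Q,2s}$ by $C\|\nu_Q\|s/r$. The region has volume at most $Cr^k$. By Hölder's inequality and (12), it contributes at most

$$C\|\nu_Q\|^{1/p}\big(r^ks^{a-k}\big)^{1-1/p}.$$

Finally, $\sum_Q\|\nu_Q\|^{1/p}\le C|\mathcal D(r)|^{1-1/p}$, and (8) completes the proof. □

### C. Above the threshold

**Lemma III.6.** *If $2d_--d_+>m-1$, then $X_{-i}$ has a density. Moreover, almost surely, the conditional law of $X_i$ given $X_{-i}$ vanishes on every Borel set of Hausdorff dimension below $d_--m+1$.*

*Proof.* The hypothesis reads $2(d_--1-k)>d_+-1-k$, and it implies $d_--1>k$. Fix $0<\alpha<d_--1-k$. Choose $a$ and $\bar a$ so that $a-k>\alpha$ and $2(a-k)>\bar a-k$. Then choose $\theta$ with

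$$\frac12<\theta<\frac{a-k}{\bar a-k}<1 .$$

Take a box and a regular set $K$ of positive measure. Put $s_n=2^{-n}$ and $r_n=2^{-\lfloor\theta n\rfloor}$. For $(s,r)=(s_n,r_n)$, the right sides of (9) and (11) are at most $C2^{-cn}$.

By the triangle inequality, the left side of (11) does not increase when cubes are merged into larger dyadic cubes. Hence, for each fixed $Q$, the sequence $\eta_{s_n}*\Pi_t\nu_Q$ is Cauchy in $L^1$. Its limit $u_Q$ is the density of the image of $dt\otimes\nu_Q$ under $(t,y)\mapsto(t,\Pi_t(y))$. Summing (11) over the indices larger than $n$, and adding (9), we obtain

$$\sum_{Q\in\mathcal D(r_n)}\|u_Q-u_{Q,s_n}\|_1\le C2^{-cn}. \tag{13}$$

For numbers $u,u'\ge0$ and $\Lambda>0$, we have

$$u\,\mathbf 1\{u>2\Lambda\}\le2(u-\Lambda)_+\le2|u-u'|+2\Lambda^{1-p}(u')^p .$$

Apply this with $\Lambda=r_n^\alpha$. By (10) and (13),

$$\sum_{Q\in\mathcal D(r_n)}\int_{\{u_Q>2r_n^\alpha\}}u_Q\le C2^{-cn}+Cr_n^{(a-k-\alpha)(p-1)}. \tag{14}$$

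Let $Q_n(y)$ be the cube of side $r_n$ containing $y$. The left side of (14) is the $(dt\otimes\nu_K)$-measure of the set where $u_{Q_n(y)}(t,\Pi_t(y))>2r_n^\alpha$. The right side is summable in $n$. By the Borel–Cantelli lemma, almost every $(t,y)$ lies in only finitely many of these sets.

Let $u=\sum_{Q\in\mathcal D(1)}u_Q$, which is positive at $(t,\Pi_t(y))$ for almost every $(t,y)$. Under the normalization of $dt\otimes\nu_K$, the conditional probability of $y\in Q$ given $(t,\Pi_t(y))=(t,w)$ is $u_Q(t,w)/u(t,w)$. Thus, for almost every conditional law and almost every $y$ under that law, the mass of $Q_n(y)$ is eventually at most $2r_n^\alpha/u(t,w)$. The sequence $r_n$ runs through all dyadic scales. By (F1), these conditional laws vanish on sets of dimension below $\alpha$.

It remains to return to $\mu$. Put $E=\Psi(J\times K)$. The measure $\mu|_E$ is equivalent to $\Psi(dt\otimes\nu_K)$, and equivalent measures have equivalent marginals and equivalent conditional laws. Also, $\Psi$ preserves Hausdorff dimension. Hence the $x_{-i}$-marginal of $\mu|_E$ has a density. Likewise, the restriction to $E$ of almost every conditional law of $\mu$ vanishes on sets of dimension below $\alpha$. Countably many such sets $E$ cover $\mu$-almost every point. Letting $\alpha$ increase to $d_--m+1$ along a sequence finishes the proof. □

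*Proof of Theorem III.1(a).* Let $(i,j)$ be an edge. By (F1) and (F3), $\partial g_j/\partial x_i\ne0$ almost everywhere. So, for almost every value of $X_{-i}$, the conditional law of $X_i$ is carried by countably many intervals on each of which $x_i\mapsto g_j(x)$ is bi-Lipschitz. By Lemma III.6, the conditional law of $g_j(X)$ vanishes on sets of dimension below $d_--m+1$.

Let $q_\varepsilon$ be the mass that this conditional law gives to the interval $[g_j(X)]_\varepsilon$. By (F1), almost surely,

$$\liminf_{\varepsilon\to0}\frac{-\log q_\varepsilon}{\log(1/\varepsilon)}\ge d_--m+1 .$$

By (2), $RDI_\varepsilon(i\to j)=\mathbb E[-\log q_\varepsilon]$, so Fatou's lemma gives the stated bound. Every edge therefore has infinite RDI, and $G_{RDI}=G_C$. □

### D. At and below the threshold

**Lemma III.7.** *If $\mu$ has dimension $d\le m-1$, then $H([X]_\varepsilon\mid X_{-i})=o(\log(1/\varepsilon))$.*

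*Proof.* Fix $\delta>0$, and take $a=d-1-\delta<k$ and $\bar a=d-1+\delta$. Consider first one box and one regular set $K$ of positive measure. Let $(T,Y)$ be distributed as the normalization of $dt\otimes\nu_K$, and put $W=\Pi_T(Y)$.

Let $s=2^{-n}$ and $r=2^{-\lceil n/2\rceil}$, so that $r^2\le s\le r$. Let $W'=\Pi_T^Q(Y)$ with $Q=[Y]_r$. Then $|W-W'|\le Cs$. For each dyadic cube $R\subset\mathbb R^k$ of side $s$,

$$\Pi_t^Q\nu_Q(R)\le Cs^k\inf_{w\in R}u_{Q,s}(t,w).$$

Consequently (10) gives

$$\int_J\sum_{Q,R}\big(\Pi_t^Q\nu_Q(R)\big)^p\,dt\le Cs^{k(p-1)}\sum_Q\|u_{Q,s}\|_p^p\le Cs^{a(p-1)}.$$

By Jensen's inequality,

$$H([Y]_r,[W']_s\mid T)\ge a\log(1/s)-C .$$

Given $T$ and $[Y]_s$, the cube $[W']_s$ has a bounded number of possible values. So (8) gives

$$H([Y]_s,[W']_s\mid T)\le\bar a\log(1/s)+C .$$

The cube $[W']_s$ also has a bounded number of possible values given $W$. Subtracting the last two inequalities, we get

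$$H([Y]_s\mid T,W,[Y]_r)\le H([Y]_s\mid T,[W']_s,[Y]_r)+C\le2\delta\log(1/s)+C .$$

Let $\ell$ be the upper limit of $H([Y]_s\mid T,W)/\log(1/s)$, which is finite. The chain rule now gives $\ell\le\ell/2+2\delta$, so $\ell\le4\delta$. Write $P$ for the law of $\Psi(T,Y)$, and $H_P$ for entropy computed when $X$ has law $P$. Since $\Psi$ is Lipschitz, Lemma III.2(i) yields

$$\limsup_{s\to0}\frac{H_P([X]_s\mid X_{-i})}{\log(1/s)}\le4\delta . \tag{15}$$

Now fix $\delta'>0$. Choose $N$ boxes of positive measure whose union has $\mu$-measure above $1-\delta'$, and then put $\delta=\delta'/N$. Choose regular sets in these boxes so that the corresponding sets $E_l=\Psi_l(J_l\times K_l)$ cover measure above $1-2\delta'$. Let $P_1,\dots,P_N$ be the corresponding laws in (15). Let $Z$ be the least $l$ with $X\in E_l$, and let $Z=0$ if there is none.

By Lemma III.2(iii), the restriction of $\mu$ to $\{Z=l\}$ is at most $2P_l$. Conditional entropy is concave and non-negative as a function of the joint law. Hence

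$$\mu(Z=l)\,H([X]_s\mid X_{-i},Z=l)\le2H_{P_l}([X]_s\mid X_{-i}).$$

It follows that

$$H([X]_s\mid X_{-i})\le\log(N+1)+2\sum_{l=1}^NH_{P_l}([X]_s\mid X_{-i})+2\delta'\big(m\log(1/s)+C\big).$$

After division by $\log(1/s)$, the upper limit is at most $(8+2m)\delta'$ by (15). Since $\delta'$ is arbitrary, the lemma follows. □

*Proof of Theorem III.1(b).* The function $g_j$ is Lipschitz on bounded sets, so

$$RDI_\varepsilon(i\to j)\le H([X]_\varepsilon\mid X_{-i})+C\le H([X]_\varepsilon)-H([X_{-i}]_\varepsilon)+C .$$

If $d\le m-1$, the first inequality and Lemma III.7 give the result. If $d>m-1$, then $X_{-i}$ has a density by Lemma III.6, so its law has dimension $m-1$. By (F2), the right side is $(d-m+1+o(1))\log(1/\varepsilon)$. Part (a) supplies the matching lower bound. □

## IV. Linear and Randomly Generated Systems

In this section $g$ is the Euler step, so that $G_C$ is the graph of the differential equation.

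### A. Genericity of the rank condition

In [3, Theorem III.7], Kalman's rank condition at node $i$ ensures that noise injected at $i$ makes the stationary covariance of a linear system non-singular. The same condition, at any one equilibrium, controls the determinant (3).

**Lemma IV.1.** *Suppose that $[e_i|Ae_i|\cdots|A^{m-1}e_i]$ is non-singular. Then the hyperplane $V_i=\operatorname{span}(e_i,\dots,A^{m-2}e_i)$ contains no non-zero $A$-invariant subspace. If moreover $f(x^0)=0$ and $Df(x^0)=A$, then $\Delta_i$ is not identically zero.*

*Proof.* A non-zero vector of $V_i$ has the form $q(A)e_i$, where $q$ is a polynomial of some degree $n\le m-2$. Multiplication by $A^{m-1-n}$ takes it out of $V_i$, which proves the first claim. At the equilibrium we have $b_n(x^0)=(-A)^ne_i$, so

$$\Delta_i(x^0+x)=\pm\det[Ax|e_i|\cdots|A^{m-2}e_i]+O(|x|^2).$$

The range of $A$ is a non-zero invariant subspace, so it is not contained in $V_i$. Hence the linear term is non-zero. □

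**Theorem IV.2.** *Let $G$ be a strongly connected directed graph on $m$ nodes, and let $D\ge1$. Let each $f_j$ be a polynomial of degree at most $D$ in $x_j$ and the variables of the parents of $j$. Suppose that the coefficients are drawn from a law with a joint density. Then, with probability one, $G_{RDI}=G$ holds simultaneously for all stationary laws of dimension greater than $m-1$.*

*Proof.* Almost surely $G_C=G$. By Theorem III.1, it suffices to show that almost surely no $\Delta_i$ is identically zero. The coefficients of $\Delta_i$ are polynomials in those of $f$, so one example for each $i$ is enough. We use a standard construction from structural controllability [21].

Take a spanning tree of $G$ directed away from $i$. Let $A$ have distinct diagonal entries $\lambda_1,\dots,\lambda_m$, let $A_{l'l}=1$ for each tree edge $(l,l')$, and let all other entries vanish. For each $j$ there is a left eigenvector $u$ with eigenvalue $\lambda_j$ supported on the tree path from $i$ to $j$. It is given by $u_j=1$ and $u_l=u_{l'}/(\lambda_j-\lambda_l)$ for the edges $(l,l')$ of that path. In particular, $u_i\ne0$.

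Multiplying $[e_i|\cdots|A^{m-1}e_i]$ on the left by the matrix of these eigenvectors gives a Vandermonde matrix whose rows are scaled by non-zero numbers. So Lemma IV.1 applies to $f(x)=Ax$. □

### B. Sharpness

The following examples are stationary but not ergodic, as is allowed both here and in [3].

**Theorem IV.3.** (a) *For every $m\ge3$ there is a system with Property C and dimension $d=m-1$ for which $G_C$ has edges and $G_{RDI}$ has none. No method can identify $G_C$ from its stationary trajectories.*

(b) *There is a system with $d=m=4$, violating Property C, for which $G_{RDI}\ne G_C$.*

*Proof.* (a) Let $f(x)=Ax$, where $A$ is the real circulant matrix with the following eigenvalues. On the Fourier mode $l=0$ the eigenvalue is $-1$. On the modes $0<|l|<m/2$ it is $\mathrm il$. If $m$ is even, on the mode $m/2$ it is $0$. The hyperplane $V=\{x:\sum_lx_l=0\}$ is invariant, and $A$ is skew-symmetric on it. The uniform law on the unit ball of $V$ is therefore stationary, and it has dimension $m-1$.

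The eigenvalues are distinct and no Fourier coefficient of $e_i$ vanishes, so Lemma IV.1 applies to every $i$. The subspace $AV$ is non-zero and invariant, so it is not contained in $V_i$. Thus $\Delta_i$ restricts to a non-zero linear form on $V$, and Property C holds.

Each coordinate is a function of the others, so $G_{RDI}$ has no edges. The matrix $A$ has non-real eigenvalues, so it is not diagonal, and $G_C$ has an edge $(i,j)$. The matrix $A-A_{ji}e_j\mathbf 1^T$ lacks this edge and has the same trajectories on $V$.

(b) Put $z_1=x_1+\mathrm ix_2$ and $z_2=x_3+\mathrm ix_4$, and let $\dot z_1=\mathrm iz_1$, $\dot z_2=\mathrm iz_2$. Let $\xi_1,\xi_2,\dots$ be independent fair bits, and let $\Theta$ be an independent uniform angle. Define

$$R=1+\sum_{l\ge1}\xi_l2^{-l},\qquad U=\sum_{l\ge1}\xi_{4^l}2^{-l},\qquad U'=\sum_{l\ge1}\xi_{2\cdot4^l}2^{-l}.$$

The law of $(z_1,z_2)=e^{\mathrm i\Theta}(R,U+\mathrm iU')$ is stationary. The first $n$ binary digits of $R$, $U$ and $U'$ involve $3n-O(\log n)$ distinct bits. So $(R,U,U')$ has dimension $3$, and the stationary law has dimension $4$.

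However, $z_1$ determines $R$ and $\Theta$, and hence almost surely determines $z_2$. Thus $RDI(3\to4)=0$, although $\dot x_4=x_3$. Here $b_2=-b_0$, so every $\Delta_i$ vanishes identically. □

## V. The Lorenz System

Consider (1) with $\sigma=10$, $\rho=28$ and $\beta=8/3$. Tucker [22] proved that it has a singular-hyperbolic attractor. By [23, Theorem B and Corollaries 2 and 4], the attractor carries a unique SRB measure $\mu$. This measure is ergodic, has exactly one positive Lyapunov exponent $\lambda$, and has entropy $\lambda$. The next theorem answers the question left open in [3, Section V].

**Theorem V.1.** *Under the SRB measure of the Lorenz system, the conditional law of each coordinate given the other two almost surely has no atoms. In particular, no coordinate is a function of the others. For every analytic $g$ we have $G_{RDI}=G_C$, and every edge satisfies*

$$\lim_{\varepsilon\to0}\frac{RDI_\varepsilon(i\to j)}{\log(1/\varepsilon)}=\frac{\lambda}{\lambda+41/3}>0 .$$

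*For the Euler step, RDI thus returns exactly the five edges of (1) and omits $z\to x$.*

We need the dimension of $\mu$. The following lemma is the version for flows of Young's formula [20] and is known in substance; see [24] for singular-hyperbolic attractors. We include a proof along Young's lines so that the equilibrium in the attractor requires no further hypothesis.

**Lemma V.2.** *Let $m=3$, and let $\mu$ be an ergodic stationary law with entropy $h>0$ and Lyapunov exponents $-\lambda_s<0<\lambda_u$. Then $\mu$ has dimension $1+h/\lambda_u+h/\lambda_s$.*

*Proof.* Cutting off $f$ away from the support, we may regard the flow as a smooth flow on a torus. For all but countably many $\tau$, all non-zero powers of $\phi_\tau$ are ergodic. After rescaling time, we may assume this for $S=\phi_1$.

By [25, Theorem F], $d_+$ is at most the sum of the unstable dimension, the stable dimension and the multiplicity of the zero exponent. By [25, Theorem C], applied to $S$ and $S^{-1}$, the first two are $h/\lambda_u$ and $h/\lambda_s$. This proves the upper bound.

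For the lower bound, fix $0<\delta<h$. The Brin–Katok local entropy theorem [26] gives $r_0>0$, $n_0$ and a set $E$ of positive measure such that, for $x\in E$ and $n\ge n_0$, the set

$$B_n(x)=\{x':\operatorname{dist}(S^lx',S^lx)<r_0\text{ for }0\le l\le n\}$$

has measure at most $e^{-n(h-\delta)}$. Put

$$n_u=\Big\lfloor\frac{\log(1/r)}{\lambda_u+\delta}\Big\rfloor,\qquad n_s=\Big\lfloor\frac{\log(1/r)}{\lambda_s+\delta}\Big\rfloor .$$

For almost every $x$ and all small $r$, orbits starting in $B(x,r)$ stay within $r_0/2$ of the orbit of $x$ at the times $-n_s\le l\le n_u$. To see this, choose $N$ with $N^{-1}\int\log\|DS^N\|\,d\mu<\lambda_u+\delta/3$. On balls of a small fixed radius, the Lipschitz constant of $S^N$ is at most $e^{N\delta/3}$ times the norm of its derivative at the center. By Birkhoff's theorem and induction, the distance at time $0\le l\le n_u$ is at most $C(x)\,r\,e^{l(\lambda_u+2\delta/3)}$. This bound tends to zero with $r$, uniformly in such $l$. Negative times are treated in the same way.

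Birkhoff's theorem also gives, for small $r$, an integer $n\in[(1-\delta)n_s,n_s]$ with $S^{-n}x\in E$. The flow commutes with $S$ and has bounded speed. So, for a small fixed $t_0$, all the sets $\phi_tB(x,r)$ with $|t|\le t_0$ lie in $S^nB_{n+n_u}(S^{-n}x)$. These sets have equal measure. Since $\mu$ is ergodic and $h>0$, we have $f(x)\ne0$ almost everywhere, and so at least $c(x)/r$ of the sets are pairwise disjoint. Therefore

$$\mu(B(x,r))\le C(x)\,r\,e^{-(h-\delta)(n_u+(1-\delta)n_s)}.$$

Letting $r\to0$ and then $\delta\to0$ gives the lower bound. □

*Proof of Theorem V.1.* The divergence of (1) is $-(\sigma+1+\beta)=-41/3$. The Lyapunov exponents are therefore $\lambda$, $0$ and $-(\lambda+41/3)$. By Lemma V.2, $\mu$ has dimension

$$d=2+\frac{\lambda}{\lambda+41/3}>2 .$$

For $m=3$, formula (3) reads $\Delta_i=-\det[f|e_i|\partial f/\partial x_i]$. Direct computation gives

$$\Delta_x=\beta z(\rho-z)-y^2,\qquad\Delta_y=\sigma(x^2-\beta z),\qquad\Delta_z=\sigma x(x-y).$$

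None of these polynomials is zero. Since $d>2$, each is non-zero almost everywhere, and Property C holds. Lemma III.6 shows that the conditional laws have no atoms, and Theorem III.1 gives the remaining claims. □

With the usual numerical value $\lambda\approx0.906$, which the proof does not use, the rate is about $0.062$. The same argument applies to any analytic flow in $\mathbb R^3$ with an ergodic SRB measure of positive entropy, provided that no $\Delta_i$ is identically zero. The rate is then $\lambda_u/\lambda_s$.

The choice of $g$ matters when interpreting Theorem V.1. For the sampled flow, the derivative of the first component of $\phi_\tau$ with respect to $z$ is $-\sigma x\tau^2/2+O(\tau^3)$. For small $\tau>0$, the pair $z\to x$ is thus an edge of the sampled system, and RDI detects it at the same asymptotic rate as the other edges. In the limit of fine resolution, velocities reveal the graph of the differential equation, while exact samples reveal the graph of the time-$\tau$ map.

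## References

[1] C. W. J. Granger, "Testing for causality: a personal viewpoint," *Journal of Economic Dynamics and Control*, vol. 2, pp. 329–352, 1980.

[2] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Transactions on Information Theory*, vol. 61, no. 12, pp. 6887–6909, 2015.

[3] A. Rahimzamani and S. Kannan, "Network inference using directed information: The deterministic limit," in *54th Annual Allerton Conference on Communication, Control, and Computing*, 2016.

[4] E. N. Lorenz, "Deterministic nonperiodic flow," *Journal of the Atmospheric Sciences*, vol. 20, no. 2, pp. 130–141, 1963.

[5] T. Schreiber, "Measuring information transfer," *Physical Review Letters*, vol. 85, pp. 461–464, 2000.

[6] Z. Bian and E. M. Bollt, "The problem of infinite information flow," arXiv:2503.20035, 2025.

[7] S. Surasinghe and E. M. Bollt, "On geometry of information flow for causal inference," arXiv:2002.02078, 2020.

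[8] Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, and C.-B. Schönlieb, "When is a system discoverable from data? Discovery requires chaos," arXiv:2511.08860, 2025.

[9] F. Ledrappier and E. Lindenstrauss, "On the projections of measures invariant under the geodesic flow," *International Mathematics Research Notices*, no. 9, pp. 511–526, 2003.

[10] S. Gan, S. Guo, L. Guth, T. L. J. Harris, D. Maldague, and H. Wang, "On restricted projections to planes in $\mathbb R^3$," arXiv:2207.13844, 2022.

[11] S. Gan, S. Guo, and H. Wang, "A restricted projection problem for fractal sets in $\mathbb R^n$," arXiv:2211.09508, 2022.

[12] S. Jeon and C. Oh, "Positive measure for restricted projections along smooth non-degenerate curves," arXiv:2608.21822, 2026.

[13] M. Pramanik and A. Seeger, "$L^p$ Sobolev regularity of a restricted X-ray transform in $\mathbb R^3$," in *Harmonic Analysis and its Applications*, Yokohama Publishers, 2006.

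[14] H. Ko, S. Lee, and S. Oh, "Sharp Sobolev regularity of restricted X-ray transforms," *Proceedings of the Royal Society of Edinburgh, Section A*, published online 2023.

[15] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Annals of Mathematics*, vol. 175, pp. 1001–1059, 2012.

[16] N. Fournier and J. Printems, "Absolute continuity for some one-dimensional processes," *Bernoulli*, vol. 16, pp. 343–360, 2010.

[17] X. Jin and T. Sahlsten, "Absolute continuity of projections and dimension conservation for self-similar sets and measures," arXiv:2609.29301, 2026.

[18] A. Rapaport, "On self-similar measures with absolutely continuous projections and dimension conservation in each direction," arXiv:1809.09923, 2018.

[19] K. Falconer, *Techniques in Fractal Geometry*. Wiley, 1997.

[20] L.-S. Young, "Dimension, entropy and Lyapunov exponents," *Ergodic Theory and Dynamical Systems*, vol. 2, pp. 109–124, 1982.

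[21] C.-T. Lin, "Structural controllability," *IEEE Transactions on Automatic Control*, vol. 19, no. 3, pp. 201–208, 1974.

[22] W. Tucker, "A rigorous ODE solver and Smale's 14th problem," *Foundations of Computational Mathematics*, vol. 2, no. 1, pp. 53–117, 2002.

[23] V. Araújo, M. J. Pacifico, E. R. Pujals, and M. Viana, "Singular-hyperbolic attractors are chaotic," *Transactions of the American Mathematical Society*, vol. 361, pp. 2431–2485, 2009.

[24] V. Araújo, S. Galatolo, and M. J. Pacifico, "Decay of correlations for maps with uniformly contracting fibers and logarithm law for singular hyperbolic attractors," *Mathematische Zeitschrift*, vol. 276, pp. 1001–1048, 2014.

[25] F. Ledrappier and L.-S. Young, "The metric entropy of diffeomorphisms. Part II: Relations between entropy, exponents and dimension," *Annals of Mathematics*, vol. 122, pp. 540–574, 1985.

[26] M. Brin and A. Katok, "On local entropy," in *Geometric Dynamics*, Lecture Notes in Mathematics, vol. 1007, pp. 30–38, Springer, 1983.
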